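\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Running time of the peeling algorithm]{A staircase of exponents for the running time of the peeling wavelet denoising algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The peeling algorithm repeatedly removes the wavelet coefficients that exceed $F$ times the root mean square of the residual. For $N$ generalized Gaussian coefficients and non-critical $F$, about $\log N$ steps are known to suffice. We ask how many steps are needed for the worst signal in Gaussian white noise, when the signal to noise ratio is at most $\rho^2$. The exact order is $N^{1/2-1/(2m)}\log N$, where $m=m(F,\rho)$ is an integer, so the exponent can only be one of $0,\frac14,\frac13,\frac38,\dots$. We prove that $m\sim\frac18F^2(1-e^{-(F^2-1)/2})^2\rho^2$ as $\rho\to\infty$. For $\log N\le\rho\le N$ the number of steps is $\sqrt{N\rho}$, up to logarithmic factors. With the customary value $F=3$, polynomial running times already occur at $4$ dB.
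\end{abstract}

\maketitle

\section{Introduction}

Wavelet thresholding \cite{DJ} estimates a signal by keeping those of its noisy coefficients $z(1),\dots,z(N)$ that exceed some level. The \emph{peeling} algorithm \cite{CW,HP} lets the data choose this level. It first regards all the coefficients as noise, moves to the signal those that exceed $F$ times the root mean square of the current noise, and starts again. As in \cite{RHLW,LMRT}, we write it as an iteration on the squared threshold. Fix $F>1$ and put $Y(q)=z(q)^2$.
\begin{enumerate}
\item Start from $U_0=+\infty$ and compute $U_{k+1}=g_N(U_k)$, where
\[
g_N(v)=\frac{F^2}{N}\sum_{q\le N}Y(q)\,\1_{\{Y(q)<v\}}.
\]
\item Stop at $\tau=\min\{k\ge1:U_{k+1}=U_k\}$, and keep the coefficients with $Y(q)\ge U_\tau$.
\end{enumerate}
The sequence $(U_k)$ is non-increasing, and every step but the last removes a coefficient. Hence $\tau\le N+1$. The same recursion with $F=\sqrt{2\log N}$ is studied in \cite{AFS}.

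\smallskip

Lacaux, Muller, Ranta and Tindel \cite{LMRT} analyzed the algorithm for i.i.d.\ generalized Gaussian coefficients. They found a critical constant $F_c$, equal to $2.16169\ldots$ in the Gaussian case. For $F<F_c$ the threshold collapses to $0$, and for $F>F_c$ it approaches a positive value. In both cases $O(\log N)$ steps give accuracy $N^{-\alpha}$ for any $\alpha<1/2$, and one of their implementations therefore stops after $\log N$ steps. The journal version \cite{LMRT2} treats a generalized Gaussian signal with additive Gaussian noise.

These results prescribe the shape of the signal. The usual theory of thresholding prescribes only the noise, and asks for guarantees over a class of signals. We ask for such a guarantee on the running time: \emph{how long can peeling take on a signal observed in white noise?}

\begin{hypothesis}\label{hyp}
We observe $z(q)=x(q)+\xi(q)$ for $q\le N$. The $\xi(q)$ are independent standard Gaussian variables, and $x\in\R^N$ is deterministic with $\|x\|^2\le N\rho^2$.
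\end{hypothesis}

The algorithm is scale equivariant, so the unit noise level is only a normalization, and $\rho^2$ bounds the signal to noise ratio. We study
\[
K(N,\rho)=\sup\{\E[\tau]:\ \|x\|^2\le N\rho^2\},
\]
which is a smoothed complexity in the sense of \cite{ST}. We know of no earlier bound on it better than the linear one. Our results are the following.

\smallskip\noindent\textbf{(1)} For fixed $F\ge F_c$ and $\rho$, there is an integer $m=m(F,\rho)\ge1$ such that
\[
K(N,\rho)\asymp N^{\frac12-\frac1{2m}}\log N
\]
(Theorem \ref{thm:main}). The same holds for every $F>1$ once $\rho$ is large enough. Thus the exponent is a step function of $\rho$. For $F>F_c$, logarithmic time is guaranteed exactly when $\rho$ is below a critical value $\rho_c(F)$, at which the exponent jumps from $0$ to at least $1/4$.

\smallskip\noindent\textbf{(2)} The integer $m$ is a maximal order of contact between the mean of $g_N$ and the identity. We determine its growth (Theorem \ref{thm:contact}):
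\begin{equation}\label{eq:kappa}
\lim_{\rho\to\infty}\frac{m(F,\rho)}{\rho^2}=\kappa(F):=\frac{F^2}{8}\Big(1-e^{-(F^2-1)/2}\Big)^2 .
\end{equation}
The staircase therefore has infinitely many steps. It approaches $1/2$ without reaching it.

\smallskip\noindent\textbf{(3)} If $\rho\to\infty$ with $N$, then $K(N,\rho)=N^{o(1)}\sqrt{N\min(\rho,N)}$. For $\log N\le \rho\le N$ the error is at most a power of $\log N$ (Theorem \ref{thm:high}).

\smallskip

The proofs also cover the generalized Gaussian model at $F=F_c$, which was left open in \cite{LMRT}. There $\E[\tau]\asymp N^{1/4}\log N$, and the threshold collapses with probability tending to $1/2$.

\smallskip

Slowing down at a quadratic tangency is familiar from other monotone iterations. Pradhan and Hemmer \cite{PH} found it in fiber bundles. Gao and Molloy \cite{GM} proved that $k$-core stripping takes $\Theta(n^{\delta/2}\log n)$ rounds at distance $n^{-\delta}$ above its threshold, for $0<\delta<1/2$. Our case $m=2$ is the analogue of these results. Here the mean map ranges over an infinite dimensional family, and we must find out how degenerate the noise allows it to be. Complex analysis has been used to count the zeros and modes of Gaussian mixtures in \cite{DYPS,PW}; see also \cite{KK}. That method would give $m=O(\rho^2)$. To obtain the constant in \eqref{eq:kappa} we use Bargmann's correspondence \cite{Ba} between Hermite functions and monomials.

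\smallskip

Several questions remain. We do not know whether $m(F,\cdot)$ takes every large integer value, and we have no formula for $\rho_c(F)$. We also do not determine the exact logarithmic factor in (3).

\smallskip

Section \ref{sec:det} is deterministic and proves \eqref{eq:kappa}. Section \ref{sec:proba} estimates the running time. Section \ref{sec:impl} gives explicit situations in which $\log N$ steps are too few.

\section{Order of contact for the peeling map}\label{sec:det}

Let $\vp$ be the standard Gaussian density, and let $\cP_\rho$ be the set of probability measures on $[0,\infty)$ with second moment at most $\rho^2$. For $\nu\in\cP_\rho$ put
\[
p_\nu(t)=\int\frac{\vp(t-x)+\vp(t+x)}2\,\nu(dx),\qquad
g_\nu(v)=2F^2\int_0^{\sqrt v}t^2p_\nu(t)\,dt .
\]
If $\nu$ is the empirical law of the $|x(q)|$, then $\E[g_N]=g_\nu$. We also write
\[
d_\nu(v)=v-g_\nu(v),\qquad h_\nu(t)=1-F^2t\,p_\nu(t).
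\]
The function $h_\nu$ is entire, $h_\nu(0)=1$, and $d_\nu'(t^2)=h_\nu(t)$ for $t>0$. The set $\cP_\rho$ is weakly compact, and each derivative $d_\nu^{(j)}(v)$ is jointly continuous on $\cP_\rho\times(0,\infty)$. Set
\[
a=(4F^2)^{-2},\qquad b=2F^2(1+\rho^2).
\]
Since $2p_\nu\le1$, we have $g_\nu(v)\le v/4$ on $[0,a]$. Moreover $g_\nu\le b/2$. So all the positive fixed points of $g_\nu$ lie in $(a,b)$.

The algorithm approaches a fixed point from above. Accordingly, we call a fixed point $v^*>0$ \emph{accessible} if $d_\nu\ge0$ on $[v^*,\infty)$. Its \emph{order} is its multiplicity as a zero of $d_\nu$. The largest positive fixed point is always accessible. We define
\[
m(F,\rho)=\sup\{\text{order of }v^*:\ \nu\in\cP_\rho,\ v^*\text{ accessible for }g_\nu\},
\]
with $m=0$ if no $g_\nu$ has a positive fixed point.

For example, replace $p_\nu$ by a generalized Gaussian density $p(t)\propto e^{-|\beta t|^u}$, and let $g$ be the resulting map. The constant $F_c$ of \cite{LMRT} is the least $F$ for which $g$ has a positive fixed point. The derivative of $tp(t)$ has exactly one positive zero, which is simple. By Rolle's theorem, $v-g(v)$ has at most two positive zeros, counted with multiplicity. This function is positive near $0$ and near infinity, so it has one double zero if $F=F_c$ and two simple zeros if $F>F_c$. Unless otherwise stated, $F_c$ refers to the Gaussian case $\nu=\delta_0$. Thus
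\begin{equation}\label{eq:pure}
m(F_c,0)=2,\qquad m(F,0)=1\quad\text{for }F>F_c .
\end{equation}

\begin{theorem}\label{thm:contact}
For every $F>1$, the function $\rho\mapsto m(F,\rho)$ is finite, non-decreasing and right-continuous, and it satisfies \eqref{eq:kappa}.
\end{theorem}

The upper bound comes from the fact that a zero of order $n$ makes $h_\nu$ almost vanish on an interval of radius nearly $\sqrt{2n}$.

\begin{lemma}\label{lem:flat}
Suppose that $h_\nu$ vanishes to order $n\ge1$ at $t_0>0$, and let $R=\sqrt{2n}$. For real $s$ with $\lambda:=s^2/R^2\le1$,
\[
|h_\nu(t_0+s)|\le\big(1+F^2(t_0+R)\big)\big(\lambda e^{1-\lambda}\big)^{n/2}.
\]
\end{lemma}

\begin{proof}
For complex $s$ and real $y$ we have
\begin{equation}\label{eq:complex}
\big|e^{s^2/4}\vp(s+y)\big|=e^{|s|^2/4}\,\vp(\operatorname{Re}s+y).
\end{equation}
Hence $|e^{s^2/4}h_\nu(t_0+s)|\le(1+F^2(t_0+R))e^{R^2/4}$ on the circle $|s|=R$. Apply the maximum principle to the entire function $s^{-n}e^{s^2/4}h_\nu(t_0+s)$.
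\end{proof}

The matching construction starts from the Mills ratio $M(x)=\vp(x)^{-1}\int_x^\infty\vp$. It satisfies $M(x)\ge1/(1+|x|)$ on $\R$, and $xM(x)\to1$ as $x\to+\infty$. An integration by parts gives
\begin{equation}\label{eq:mills}
\int_\R\vp(t-x)M(x)\,dx=\frac1t\qquad(\operatorname{Re}t>0).
\end{equation}
A signal law with density $2M/F^2$ on a long interval therefore makes $h_\nu$ very small in the interior of that interval. We turn this approximate contact into an exact one.

\begin{proposition}\label{prop:constr}
Fix $\ep\in(0,1)$ and $0<\alpha<\beta<F$ with $1+2\log(\beta/\alpha)<F^2$. Put
\[
t_0=\frac{(\alpha+\beta)\rho}{2},\qquad n=\Big\lfloor\frac{(1-\ep)^2(\beta-\alpha)^2\rho^2}{8}\Big\rfloor .
\]
For all large $\rho$ there is $\nu\in\cP_\rho$ such that $d_\nu(t_0^2)=0$, $h_\nu$ has a zero of order exactly $n$ at $t_0$, and $h_\nu>0$ on $(t_0,\infty)$. In particular, $t_0^2$ is an accessible fixed point of order $n+1$.
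\end{proposition}

\begin{proof}
Set $A=\alpha\rho$, $B=\beta\rho$, $L=(B-A)/2$ and $R=\sqrt{2n}\le(1-\ep)L$. The constants $c,C>0$ below depend only on $F,\alpha,\beta,\ep$.

\smallskip\noindent\textit{Step 1: A family of measures.}
Let $H_k$ be the Hermite polynomials, with generating function $\sum_kH_k(y)w^k/k!=e^{2yw-w^2}$, and put
\[
\psi_k(y)=\frac{\sqrt2\,H_k(y)e^{-y^2/2}}{\sqrt{2^kk!}},\qquad
e_k(s)=\frac{s^ke^{-s^2/4}}{\sqrt{2^kk!}} .
\]
The generating function gives $\vp*\psi_k=e_k$. Cram\'er's inequality \cite[22.14.17]{AS} gives $|\psi_k|\le2$. The recurrence $y\psi_k=\sqrt{(k+1)/2}\,\psi_{k+1}+\sqrt{k/2}\,\psi_{k-1}$ then shows that $(\rho+|y|)|\psi_k(y)|\le C\rho$ for $k\le n$.

For parameters $(c_0,\dots,c_{n-1},\chi_0,\chi_1)$ in the box $[-\rho^{-4},\rho^{-4}]^n\times[0,1]^2$, define
\begin{gather*}
\Psi(x)=\sum_{k<n}c_k\psi_k(x-t_0)-\rho^{-2}\psi_n(x-t_0),\\
\nu=\chi_0\delta_0+\chi_1\delta_A+\frac2{F^2}(M+\Psi)\1_{[A,B]}\,dx .
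\end{gather*}
The bound on $\psi_k$ gives $|\Psi|\le CM/\rho$ on all of $\R$. So $\nu$ is a positive measure of bounded mass, and we define $p_\nu,g_\nu,d_\nu,h_\nu$ by the same formulas as before. The atoms and the reflected part of $\nu$ contribute a term $\vp*\mu$ to $F^2p_\nu$, where $\mu$ is a positive measure on $(-\infty,A]$ of mass at most $C$. By \eqref{eq:mills},
\begin{equation}\label{eq:decomp}
\frac{h_\nu(t_0+s)}{t_0+s}=\Lambda(s)-\sum_{k<n}c_ke_k(s)+\rho^{-2}e_n(s),
\end{equation}
where
\[
\Lambda(s)=\int_{\R\setminus[A,B]}\vp(t_0+s-x)(M+\Psi)(x)\,dx-\vp*\mu(t_0+s)
\]
is holomorphic for $\operatorname{Re}s>-t_0$.

If $|s|\le R$, then $t=t_0+\operatorname{Re}s$ lies in $[A+\ep L,B-\ep L]$. Thus $\vp(t-x)\le e^{-\ep^2L^2/2}\vp(A-x)$ for $x\le A$, and likewise with $B$ for $x\ge B$. From \eqref{eq:complex} and \eqref{eq:mills} we get
\begin{equation}\label{eq:Lambda}
|e^{s^2/4}\Lambda(s)|\le Ce^{|s|^2/4-\ep^2L^2/2}\qquad(|s|\le R).
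\end{equation}

\smallskip\noindent\textit{Step 2: Choice of the parameters.}
The Taylor series of $e^{s^2/4}\Lambda(s)$ gives an expansion $\Lambda=\sum_k\hat c_ke_k$ near $0$. Cauchy's inequality on the circle of radius $\sqrt{2k}$, together with \eqref{eq:Lambda}, yields
\begin{equation}\label{eq:chat}
|\hat c_k|\le C\big(k!\,e^k/k^k\big)^{1/2}e^{-\ep^2L^2/2}\le e^{-c\rho^2}\qquad(k<n).
\end{equation}
Next, let $\xi$ be standard Gaussian. Uniformly on the box,
\[
g_\nu(t_0^2)=F^2\!\int\E\big[(x+\xi)^2\1_{\{|x+\xi|<t_0\}}\big]\nu(dx)=F^2\chi_1A^2+t_0^2-A^2+o(\rho^2).
\]
It follows that
\begin{align*}
\hat\chi_1&:=\chi_1+\frac{d_\nu(t_0^2)}{F^2A^2}=\frac1{F^2}+o(1),\\
\hat\chi_0&:=1-\hat\chi_1-\frac2{F^2}\int_A^B(M+\Psi)=1-\frac{1+2\log(\beta/\alpha)}{F^2}+o(1).
\end{align*}
For large $\rho$, the continuous map $((c_k),\chi_0,\chi_1)\mapsto((\hat c_k),\hat\chi_0,\hat\chi_1)$ thus sends the box into itself. We take a fixed point, which exists by Brouwer's theorem. For these parameters, $\nu$ is a probability measure and $d_\nu(t_0^2)=0$. The second moment of $\nu$ is $B^2/F^2+o(\rho^2)<\rho^2$, so $\nu\in\cP_\rho$.

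\smallskip\noindent\textit{Step 3: The sign of $h_\nu$.}
The function $\Lambda_n=\Lambda-\sum_{k<n}c_ke_k$ now vanishes to order at least $n$ at $0$. For $|s|\ge R$ and $k\le n$ we have $|e_k(s)|\le|e_n(s)|$. On the circle $|s|=R$ we also have
\[
|e^{s^2/4}e_n(s)|=(n^n/n!)^{1/2}\ge cn^{-1/4}e^{R^2/4}.
\]
By \eqref{eq:Lambda} and \eqref{eq:chat}, $|\Lambda_n/e_n|\le\rho^{-2}/2$ on this circle, hence in the whole disc. In view of \eqref{eq:decomp}, the zero of $h_\nu$ at $t_0$ has order exactly $n$, and $h_\nu>0$ on $(t_0,t_0+R]$.

For real $s\ge R$ we still have $|\sum_{k<n}c_ke_k(s)|\le\rho^{-2}e_n(s)/2$, so it is enough to prove $\Lambda(s)\ge0$. Restricting the integral in $\Lambda$ to $[B,B+1]$ gives
\[
\Lambda(s)\ge c\rho^{-1}e^{-(|s-L|+1)^2/2}-Ce^{-(s+L)^2/2}.
\]
Since $s+L-|s-L|\ge2R$, the second square exceeds the first by at least $(2R-1)^2\ge c\rho^2$. The right side is therefore positive for large $\rho$.
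\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contact}]
Let $\nu\in\cP_\rho$ have a fixed point $t_0^2>0$ of order $n+1\ge2$, and put $R=\sqrt{2n}$. If $R\ge2\sqrt b$, then Lemma \ref{lem:flat} with $s=-t_0$ gives $1\le(1+2F^2R)(e^{3/4}/4)^{n/2}$. This fails for large $n$, so $m$ is finite. Monotonicity is clear. A limit of accessible fixed points of order at least $k$ is accessible and has order at least $k$. By compactness, this gives right-continuity.

In Proposition \ref{prop:constr}, let $\ep\to0$, $\beta\to F$ and $\alpha\to Fe^{-(F^2-1)/2}$. We obtain $\liminf m/\rho^2\ge\kappa(F)$.

For the converse, let $\rho\to\infty$ and take $\nu,t_0,n$ as above. We may assume $n\ge\kappa(F)\rho^2$. Fix $\ep\in(0,1)$, and now put $A=t_0-(1-\ep)R$ and $B=t_0+(1-\ep)R$. By Lemma \ref{lem:flat}, $|h_\nu|\le e^{-c\rho^2}$ on $[A,B]$. As $h_\nu\ge1/2$ on $(-\infty,F^{-2}]$, we have $A>F^{-2}$ and $B\le2t_0=O(\rho)$. Integrating from $t_0$, we find that, uniformly on $[A,B]$,
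\[
g_\nu(t^2)=t^2+o(1),\qquad p_\nu(t)=\frac{1+o(1)}{F^2t}.
\]
The bound $g_\nu\le F^2(1+\rho^2)$ gives $B\le(1+o(1))F\rho$. Since $p_\nu$ has total mass one,
\[
1\ge\frac{g_\nu(A^2)}{F^2A^2}+2\int_A^Bp_\nu=(1+o(1))\,\frac{1+2\log(B/A)}{F^2}.
\]
Hence $2(1-\ep)\sqrt{2n}=B-A\le(1+o(1))F\rho\,(1-e^{-(F^2-1)/2})$. Letting $\ep\to0$ finishes the proof.
\end{proof}

\section{Probabilistic analysis of the running time}\label{sec:proba}

\subsection{Random and deterministic dynamics}
As noted in \cite{LMRT}, the errors made at successive steps are dependent. We avoid following the orbit, and bound $\tau$ by functionals of $d_N(v)=v-g_N(v)$ whose expectations involve one value of $v$ at a time. Let $J$ be the number of indices $k$ with $1\le k<\tau$ and $U_k\ge a$. Put
\[
\eta=\frac{F^2a}N,\qquad w_q=\frac{F^2Y(q)}N,\qquad
S=\sum_{q:\,a\le Y(q)\le b}\min\Big(1,\frac{w_q}{|d_N(Y(q))|}\Big).
\]

\begin{lemma}\label{lem:path}
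If $U_1\le b$, then, for an absolute constant $C$,
\begin{align}
J&\le C\log\frac b\eta+C\int_{\max(a,U_\tau)}^b\frac{dv}{\max(|d_N(v)|,\eta)},\label{eq:J1}\\
J&\le C(1+S)\log\frac b\eta .\label{eq:J2}
\end{align}
Under Hypothesis \ref{hyp}, with probability $1-O(1/N)$, we have $U_1\le b$, $g_N(v)\le v/2$ on $[0,a]$, and $\tau\le J+O(\log N)$. The implied constants depend only on $F$.
\end{lemma}

\begin{proof}
Let $\Delta_k=U_k-U_{k+1}$. Then $\Delta_{k+1}$ is the sum of the $w_q$ with $U_{k+1}\le Y(q)<U_k$. In particular $\eta\le\Delta_k\le b$ for $2\le k\le J$. Since $g_N$ is non-decreasing,
\[
0\le d_N(v)\le v-U_{k+1}+\Delta_{k+1}\qquad(U_{k+1}\le v\le U_k).
\]
For $2\le k<J$, the interval $[U_{k+1},U_k]$ therefore contributes at least
\[
\log\Big(1+\frac{\Delta_k}{\Delta_{k+1}}\Big)\ge\log2+\frac12\log\frac{\Delta_k}{\Delta_{k+1}}
\]
to the integral in \eqref{eq:J1}. The last term telescopes, and \eqref{eq:J1} follows. In the same way, $S\ge\sum_{1\le k<J}\Delta_{k+1}/(\Delta_k+\Delta_{k+1})$. A term of this sum is at least $1/3$ unless $\Delta_{k+1}<\Delta_k/2$, and this cannot happen more than $\log_2(b/\eta)$ times in a row. This proves \eqref{eq:J2}.

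We have $\Var Y(q)=2+4x(q)^2$ and $\PP(Y(q)<v)\le\sqrt v$. By Chebyshev's inequality and a union bound, the following hold with probability $1-O(1/N)$: $U_1\le b$, at most $N/(2F^2)$ of the $Y(q)$ are below $a$, and none is below $N^{-4}$. Then $g_N(v)\le v/2$ on $[0,a]$ and $g_N=0$ on $[0,N^{-4}]$. So only $O(\log N)$ steps take place below $a$.
\end{proof}

Since $\tau\le N+1$, events of probability $O(1/N)$ contribute $O(1)$ to $\E[\tau]$.

We need two more tools. Write $Q(X,r)=\sup_y\PP(y\le X\le y+r)$. The Kolmogorov--Rogozin inequality \cite{Ro} states that, for independent variables $X_q$ and an absolute constant $C$,
\begin{equation}\label{eq:KR}
Q\Big(\sum_qX_q,\,r\Big)\le C\Big(\sum_q\big(1-Q(X_q,r)\big)\Big)^{-1/2}.
\end{equation}
For the lower bounds, we associate with $\nu\in\cP_\rho$ its \emph{quantile signal}
\[
x(q)=\inf\{y\ge0:\ \nu([0,y])\ge(q-1)/N\}.
\]
Averages over $q$ are then left Riemann sums for integrals against $\nu$. Hence $\|x\|^2\le N\rho^2$, and $|N^{-1}\sum_qf(x(q))-\int f\,d\nu|\le V/N$ whenever $f$ has total variation $V$. The function $x\mapsto\int_{|t|<\sqrt v}t^2\vp(t-x)\,dt$ has total variation at most $4v$, so
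\begin{equation}\label{eq:bias}
|\E[g_N(v)]-g_\nu(v)|\le4F^2v/N .
\end{equation}

\subsection{Fixed signal to noise ratio}
In this subsection, constants may depend on $F$ and $\rho$.

\begin{theorem}\label{thm:main}
Let $F>1$ and $\rho\ge0$ be such that $m=m(F,\rho)\ge1$. There are $c,C>0$ such that, for all large $N$,
\[
c\,N^{\frac12-\frac1{2m}}\log N\le K(N,\rho)\le C\,N^{\frac12-\frac1{2m}}\log N .
\]
For a suitable signal, $\tau$ exceeds the left side with probability at least $c$.
\end{theorem}

\begin{remark}\label{rem:main}
\textit{(i)} By \eqref{eq:pure} and Theorem \ref{thm:contact}, the condition $m\ge1$ holds for all $\rho$ if $F\ge F_c$, and for all large $\rho$ if $F>1$. \textit{(ii)} The polynomial factor does not come from asking for exact termination. For $m\ge2$, the proof shows that after $k=\lfloor cN^{1/2-1/(2m)}\rfloor$ steps one still has $U_k-U_\tau\ge cN^{-1/(2m)}$ with probability at least $c$.
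\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\om=N^{-1/2}$, so that the claimed order is $\om^{1/m-1}\log N$. In Steps 1 and 2, $x$ is any signal allowed by Hypothesis \ref{hyp}, and $\nu$ is the empirical law of the $|x(q)|$. All the constants in these steps are uniform in $x$.

\smallskip\noindent\textit{Step 1: Anti-concentration.}
Fix $v\in[a,b]$ and let $D=D(v)=|d_\nu(v)|+\om$. At least $N/2$ indices satisfy $x(q)^2\le2\rho^2$. For each of them, $Y(q)\1_{\{Y(q)<v\}}$ falls in $(0,a/4)$ with probability at least $c$, and in $(3a/4,a)$ with probability at least $c$. Split all the indices into two sets, each containing at least $\lfloor N/4\rfloor$ of these. This gives
\[
d_N(v)=d_\nu(v)-X_1-X_2,
\]
where $X_1,X_2$ are independent and centered, with variance at most $C\om^2$. By \eqref{eq:KR}, $Q(X_i,\eta/4)\le C\om$. As $\eta\asymp\om^2$, it follows that $Q(X_i,2r)\le Cr/\om$ for all $r\ge\eta$. We claim that
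\[
\PP(|d_N(v)|\le r)\le Cr\om/D^2\qquad(\eta\le r\le D/4).
\]
This is immediate if $|d_\nu(v)|\le\om$. Otherwise $r\le|d_\nu(v)|/2$. The event then forces $|X_i|\ge|d_\nu(v)|/4$ for some $i$, which has probability at most $C\om^2/D^2$. Given $X_i$, it also confines the other variable to an interval of length $2r$, which has probability at most $Cr/\om$. The claim follows. Integrating against $r^{-2}\,dr$ on $[\eta,\infty)$, we obtain
\begin{equation}\label{eq:inverse}
\E\Big[\frac1{\max(|d_N(v)|,\eta)}\Big]\le\frac4{D(v)}+\frac{C\om\log N}{D(v)^2}.
\end{equation}

\smallskip\noindent\textit{Step 2: Upper bound.}
There is $\gamma>0$ such that, for all $\nu\in\cP_\rho$ and $v\in[a,b]$,
\[
\min_{[v,b]}d_\nu\ge-\gamma\quad\Longrightarrow\quad\max_{0\le j\le m}|d_\nu^{(j)}(v)|\ge\gamma .
\]
Otherwise, compactness would produce an accessible fixed point of order greater than $m$. Let $v_\nu$ be the largest $v\in[a,b]$ with $d_\nu(v)\le-\gamma$, and let $v_\nu=a$ if there is none. In the first case, Chebyshev's inequality gives $g_N(v_\nu)\ge v_\nu$ with probability $1-O(1/N)$, and then $U_\tau\ge v_\nu$ by monotonicity. In both cases, it is enough to integrate over $[v_\nu,b]$ in \eqref{eq:J1}.

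The derivatives of $d_\nu$ up to order $m+1$ are uniformly bounded on $[a,b]$. So $[v_\nu,b]$ splits into a bounded number of intervals, on each of which $|d_\nu^{(j)}|\ge\gamma/2$ for some $j\le m$. Consider one such interval, and let $r<\gamma/2$. If $j=0$, the set $\{|d_\nu|\le r\}$ does not meet it. If $j\ge1$ and the intersection has measure $l>0$, it contains $j+1$ points at mutual distances at least $l/(j+1)$. The divided difference of $d_\nu$ at these points gives $\gamma\le Crl^{-j}$. Therefore
\[
\big|\{v\in[v_\nu,b]:|d_\nu(v)|\le r\}\big|\le Cr^{1/m}\qquad(r>0).
\]
Decomposing according to the dyadic size of $D$, we get, for $j=1,2$,
\[
\int_{v_\nu}^bD(v)^{-j}\,dv\le C\sum_{0\le i\le C\log N}(2^i\om)^{1/m-j}.
\]
This is $O(\om^{1/m-1}\log N)$ for $j=1$ and $O(\om^{1/m-2})$ for $j=2$. Lemma \ref{lem:path} and \eqref{eq:inverse} now give $\E[\tau]\le C\om^{1/m-1}\log N$.

\smallskip\noindent\textit{Step 3: An event of positive probability.}
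Choose $\nu\in\cP_\rho$ with an accessible fixed point $v_0$ of order $m$, and take its quantile signal. Let $v_0<v_1<\dots<v_r$ be the zeros of $d_\nu$ in $[v_0,b]$. They are all accessible, so their orders are at most $m$, and
\begin{equation}\label{eq:dist}
d_\nu(v)\ge c\min_i|v-v_i|^m\qquad(v_0\le v\le b).
\end{equation}
Put $W=g_N-g_\nu$, so that $d_N=d_\nu-W$. For $v,v'\in[0,b]$, the increment $g_N(v)-g_N(v')$ is a sum of independent terms bounded by $C/N$, with total variance at most $C|v-v'|/N$. Apply Bernstein's inequality to all pairs of points of a grid of mesh $b/N$, and use \eqref{eq:bias}. Between grid points, $g_N$ is monotone and $g_\nu$ is Lipschitz. We find that, with probability tending to one,
\begin{equation}\label{eq:modulus}
|W(v)-W(v')|\le C\om\big(|v-v'|^{1/2}+\om\big)\log N\qquad\text{for all }v,v'\in[0,b].
\end{equation}
In particular $|W|\le C\om\log N$ on $[0,b]$, and $W$ varies by $o(\om)$ over distances at most $(\log N)^{-3}$.

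By the central limit theorem, $(W(v_i)/\om)_{i\le r}$ converges to a centered Gaussian vector with covariance $F^4\int\Sigma(x)\,\nu(dx)$. Here $\Sigma(x)$ is the covariance matrix of $(Y\1_{\{Y<v_i\}})_{i\le r}$ for $Y=(x+\xi)^2$. It is positive definite, because $Y$ has a positive density on $(0,\infty)$ and the functions $1$ and $y\1_{\{y<v_i\}}$ are linearly independent. So, with probability at least $c$, we have $U_1\le b$, \eqref{eq:modulus}, and
\[
\om\le W(v_0)\le2\om,\qquad W(v_i)\le-\om\quad(1\le i\le r).
\]
We work on this event.

\smallskip\noindent\textit{Step 4: Lower bound.}
Let $\ell=\om^{1/m}$, and let $\bar v$ be the first point to the right of $v_0$ at which $d_\nu(\bar v)=W(v_0)$. Then $\bar v-v_0\asymp\ell$, and $d_\nu'\asymp\ell^{m-1}$ on $[\bar v,\bar v+\ell]$. On $I=[\bar v+\ell^{5/4},\bar v+\ell]$ we thus have $d_\nu(v)-d_\nu(\bar v)\ge c\om\ell^{1/4}$, whereas $|W(v)-W(v_0)|\le C\om\ell^{1/2}\log N$. Hence $d_N(v)=(1+o(1))(d_\nu(v)-d_\nu(\bar v))$ on $I$, and
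\begin{equation}\label{eq:slow}
0<d_N(v)\le\lambda(v-\bar v)\qquad(v\in I).
\end{equation}
Here $\lambda=C\ell^{m-1}$ if $m\ge2$. If $m=1$, we take for $\lambda$ a constant in $(d_\nu'(v_0),1)$, which is possible because $g_\nu'(v_0)>0$.

We also have $d_N>0$ on $[\bar v+\ell,b]$. Indeed, within distance $(\log N)^{-3}$ of $v_0$,
\[
d_N(v)\ge d_\nu(\bar v+\ell)-d_\nu(\bar v)-o(\om)\ge c\om .
\]
Within that distance of another $v_i$, we have $d_N\ge-W\ge\om/2$. Everywhere else, \eqref{eq:dist} shows that $d_\nu>|W|$. Since $U_\tau\le b$ is a zero of $d_N$, it lies to the left of $I$.

Let $u_k=\bar v+(1-\lambda)^k\ell$. If $U_k\ge u_k\in I$, then $U_{k+1}\ge g_N(u_k)\ge u_{k+1}$ by \eqref{eq:slow}. By induction, $U_k\ge u_k$ for as long as $u_k\in I$. It follows that $(1-\lambda)^\tau<\ell^{1/4}$, that is,
\[
\tau>\frac{\log(1/\ell)}{4|\log(1-\lambda)|}\ge c\,\om^{1/m-1}\log N .
\]
The inequality $U_k\ge u_k$ also gives Remark \ref{rem:main}\,(ii).
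\end{proof}

\subsection{Large signal to noise ratio}
Constants now depend only on $F$.

\begin{theorem}\label{thm:high}
Let $F>1$. For all large $N$ and all $\rho\in[\log N,N]$,
\[
c\,\frac{\sqrt{N\rho}}{\log N}\le K(N,\rho)\le C\sqrt{N\rho}\,(\log N)^{5/2}.
\]
Consequently, $K(N,\rho_N)=N^{o(1)}\sqrt{N\min(\rho_N,N)}$ for every sequence $\rho_N\to\infty$.
\end{theorem}

\begin{proof}
The last assertion follows from the first, from Theorems \ref{thm:contact} and \ref{thm:main}, and from the facts that $K$ is non-decreasing in $\rho$ and at most $N+1$.

\smallskip\noindent\textit{Step 1: Upper bound.}
We estimate $\E[S]$. Let $f_j$ be the density of $|z(j)|$, and put $f=\sum_jf_j$. For $t>0$,
\[
\vp(t-|x(j)|)\le f_j(t)\le2\vp(t-|x(j)|).
\]
Conditionally on $|z(q)|=t\ge\sqrt a$, we have
\[
\frac{d_N(Y(q))}{w_q}=\frac N{F^2}-\sum_{j\ne q}V_j,\qquad V_j=t^{-2}Y(j)\1_{\{|z(j)|<t\}}.
\]
Put $\ep=1/\log N$. If $f_j(t)\ge1/N$, then $\big|t-|x(j)|\big|\le\sqrt{2\log N}$, and so $f_j\ge f_j(t)/4$ on $[t-\ep,t+\ep]$. Each of the events $\{V_j=0\}$ and $\{V_j\ge1/2\}$ then has probability at least $\ep f_j(t)/4$. Hence
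\[
\sum_{j\ne q}\big(1-Q(V_j,1/4)\big)\ge\ep(f(t)-2)/4 .
\]
By \eqref{eq:KR}, $Q(\sum_{j\ne q}V_j,1/4)\le C\sqrt{\log N/f(t)}$; this bound is trivial when $f(t)\le4$. Cutting $[-N,N]$ into intervals of length $1/4$, we see that the conditional expectation of the $q$th term of $S$ is at most $1/N+C(\log N)^{3/2}f(t)^{-1/2}$. Since $\int f=N$, the Cauchy--Schwarz inequality gives
\[
\E[S]\le1+C(\log N)^{3/2}\int_0^{\sqrt b}\sqrt{f(t)}\,dt\le C(\log N)^{3/2}\sqrt{N\rho}.
\]
As $\log(b/\eta)\le C\log N$, Lemma \ref{lem:path} yields the upper bound.

\smallskip\noindent\textit{Step 2: Lower bound.}
Fix any admissible parameters in Proposition \ref{prop:constr}. Take the resulting $\nu,t_0,n$, and let $R=\sqrt{2n}$. We use the quantile signal of
\[
\nu'=(1-\theta)\nu+\theta\delta_0,\qquad\theta=\frac{C_1\log N}{\sqrt{N\rho}},
\]
where $C_1$ is a large constant. Then $d_{\nu'}=(1-\theta)d_\nu+\theta d_{\delta_0}$, and $v-F^2\le d_{\delta_0}(v)\le v$. The interval $I=[t_0^2,(t_0+R/2)^2]\subset[t_0^2,b]$ has length at least $c\rho^2$. On it, Lemma \ref{lem:flat} gives $d_\nu\le e^{-c\rho^2}\le\theta$. Thus
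\begin{equation}\label{eq:gap}
d_{\nu'}\ge c\theta\rho^2\ \text{ on }[t_0^2,b],\qquad d_{\nu'}\le C\theta\rho^2\ \text{ on }I.
\end{equation}

Let $v=t^2\in[t_0^2,b]$, and write $Y\1_{\{Y<v\}}=\min(Y,v)-v\1_{\{Y\ge v\}}$. For $Y=Y(q)$, the last indicator is constant on the event $\{|\xi(q)|<|t-x(q)|\}$. Therefore
\[
\Var\big(Y(q)\1_{\{Y(q)<v\}}\big)\le4+8x(q)^2+4v^2e^{-(t-x(q))^2/2}.
\]
The average of these exponentials over $q$ is at most $Cp_{\nu'}(t)+2/N$. This is $O(1/\rho)$, because $h_\nu(t)\ge0$ and $\rho\le N$. So $g_N(v)$ has variance $O(\rho^3/N)$, and its summands are $O(\rho^2/N)$. The bound on $p_{\nu'}$ also shows that $g_{\nu'}$ is $C$-Lipschitz on $[t_0^2,b]$. Bernstein's inequality on a grid of mesh $\rho^2/N$, together with \eqref{eq:bias} and monotonicity, gives
\[
\sup_{[t_0^2,b]}|g_N-g_{\nu'}|\le\frac{C_2\,\rho^2\log N}{\sqrt{N\rho}}
\]
with probability tending to one, where $C_2$ does not depend on $C_1$. If $C_1$ is large enough, \eqref{eq:gap} then holds for $d_N$, with different constants. When also $U_1\le b$, we deduce that $U_\tau<t_0^2$. On the other hand, monotonicity gives $U_k\ge\max I-kC\theta\rho^2$ for as long as the right side belongs to $I$. Hence $\tau\ge c/\theta$.
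\end{proof}

\section{Consequences for implementation}\label{sec:impl}

\subsection{The critical signal to noise ratio}
For $F>F_c$, define
\[
\rho_c(F)=\min\{\rho\ge0:\ m(F,\rho)\ge2\}.
\]
By \eqref{eq:pure} and Theorem \ref{thm:contact}, this minimum exists and is positive. Theorem \ref{thm:main} gives $K(N,\rho)\asymp\log N$ for $\rho<\rho_c(F)$, so in this range the logarithmic rule of \cite{LMRT} extends to every signal. For $\rho\ge\rho_c(F)$ it gives $K(N,\rho)\ge cN^{1/4}\log N$. Such a slowdown already occurs for signals whose coefficients take only two values.

\begin{proposition}
Let $F>F_c$ and $F^2\rho^4\ge4\pi(2+\rho^2)$. Then some law $(1-\theta)\delta_0+\theta\delta_y$ in $\cP_\rho$ has an accessible fixed point of order at least $2$. In particular,
\[
\rho_c(F)^2\le\frac{2\pi+\sqrt{4\pi^2+8\pi F^2}}{F^2}.
\]
\end{proposition}

\begin{remark}
For the value $F=3$ of \cite{HP}, this gives $\rho_c^2<2.51$, which is about $4$ dB. The benchmark experiments of \cite{LMRT} use signal to noise ratios between $1$ and $3$. Increasing $F$ gives no protection, since $\rho_c(F)\to0$ as $F\to\infty$.
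\end{remark}

\begin{proof}
For $y\ge0$, let $\nu_y=(1-\theta)\delta_0+\theta\delta_y$ with $\theta=\min(1,\rho^2/y^2)$. Suppose that the largest positive fixed point $t(y)^2$ of $g_{\nu_y}$ is simple whenever it exists. Simple zeros persist under perturbation, and limits of fixed points in $[a,b]$ are fixed points. So the set of $y$ for which $t(y)$ exists is open and closed, and $t$ is continuous on it. This set contains $0$, hence it is all of $[0,\infty)$. Since $t(y)\in[\sqrt a,\sqrt b]$, there is $y>0$ with $t(y)=y$. Write $p=p_{\nu_y}$. The derivative of $d_{\nu_y}$ is positive at its largest zero, which means that
\begin{equation}\label{eq:stable}
F^2y\,p(y)<1.
\end{equation}

If $y\ge\rho$, then $y^2=g_{\nu_y}(y^2)\le F^2(1+\rho^2/2)$, because $\PP(|y+\xi|<y)\le1/2$. Thus
\[
F^2y\,p(y)\ge\frac{F^2\rho^2}{\sqrt{8\pi}\,y}\ge\frac{F\rho^2}{\sqrt{4\pi(2+\rho^2)}}\ge1 .
\]
If $y<\rho$, then $\nu_y=\delta_y$. Put $u=e^{-y^2/2}$. Since $3u^4-2u+1>0$, for $0\le t\le y$ we have
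\[
p(t)\le\tfrac12\vp(0)(1+u)<\tfrac34\vp(0)(1+u^4)=\tfrac32\,p(y).
\]
It follows that $y^2=2F^2\int_0^yt^2p(t)\,dt<F^2y^3p(y)$. Both cases contradict \eqref{eq:stable}.
\end{proof}

\subsection{Critical case: $F=F_c$}
We finish with the model of \cite{LMRT}, run at its own critical constant.

\begin{proposition}
Let the $z(q)$ be i.i.d.\ generalized Gaussian variables with any shape parameter $u>0$, and let $F$ be the corresponding critical constant. Then $\E[\tau]\asymp N^{1/4}\log N$, and $\PP(U_\tau>0)\to1/2$.
\end{proposition}

\begin{proof}
Choose $a>0$ with $\PP(Y(1)<a)\le1/(4F^2)$, and take $b=2F^2\E[Y(1)]$. The variables $z(q)$ have a bounded positive density and a finite fourth moment. Hence Lemma \ref{lem:path}, inequality \eqref{eq:inverse} and the fluctuation estimates in Step 3 of the proof of Theorem \ref{thm:main} hold with the same proofs, with $g=\E[g_N]$ in place of $g_\nu$. We saw before \eqref{eq:pure} that $v-g(v)$ has a single positive zero $v_0$, which is double. So $v-g(v)\asymp(v-v_0)^2$ on $[a,b]$, and Steps 2 and 4 of that proof apply with $m=2$. This gives the order of $\E[\tau]$.

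Let $W=g_N-g$. If $W(v_0)\ge0$, then $U_\tau\ge v_0$ by monotonicity. Now fix $\ep>0$ and suppose that $W(v_0)\le-\ep N^{-1/2}$. Outside an event of probability $o(1)$, \eqref{eq:modulus} gives $d_N>0$ on $[a,b]$, as in Step 4, and Lemma \ref{lem:path} gives $d_N>0$ on $(0,a]$. Then $U_\tau=0$. Since $\sqrt N\,W(v_0)$ converges to a non-degenerate centered Gaussian variable, letting $\ep\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} M. Abramowitz, I. Stegun: {\it Handbook of Mathematical Functions.} National Bureau of Standards (1964).

\bibitem{AFS} A. Azzalini, M. Farge, K. Schneider: Nonlinear wavelet thresholding: a recursive method to determine the optimal denoising threshold. {\it Appl. Comput. Harmon. Anal.} {\bf 18}, 177--185 (2005).

\bibitem{Ba} V. Bargmann: On a Hilbert space of analytic functions and an associated integral transform. {\it Comm. Pure Appl. Math.} {\bf 14}, 187--214 (1961).

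\bibitem{CW} R. Coifman, M. Wickerhauser: Adapted waveform de-noising for medical signals and images. {\it IEEE Eng. Med. Biol. Mag.} {\bf 14}, no. 5, 578--586 (1995).

\bibitem{DJ} D. Donoho, I. Johnstone: Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}, 425--455 (1994).

\bibitem{DYPS} A. Dytso, S. Yagli, H. V. Poor, S. Shamai: The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. {\it IEEE Trans. Inform. Theory} {\bf 66} (2020).

\bibitem{GM} P. Gao, M. Molloy: The stripping process can be slow: part I. arXiv:1501.02695.

\bibitem{HP} L. Hadjileontiadis, S. Panas: Separation of discontinuous adventitious sounds from vesicular sounds using a wavelet-based filter. {\it IEEE Trans. Biomed. Eng.} {\bf 44}, no. 12, 1269--1281 (1997).

\bibitem{KK} N. Kashyap, M. Krishnapur: How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580.

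\bibitem{LMRT} C. Lacaux, A. Muller, R. Ranta, S. Tindel: Convergence and performances of the peeling wavelet denoising algorithm. arXiv:0911.4097.

\bibitem{LMRT2} C. Lacaux, A. Muller-Gueudin, R. Ranta, S. Tindel: Convergence and performance of the peeling wavelet denoising algorithm. {\it Metrika} {\bf 77}, 509--537 (2014).

\bibitem{PW} Y. Polyanskiy, Y. Wu: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

\bibitem{PH} S. Pradhan, P. C. Hemmer: Relaxation dynamics in strained fiber bundles. arXiv:cond-mat/0701707.

\bibitem{RHLW} R. Ranta, C. Heinrich, V. Louis-Dorr, D. Wolf: Interpretation and improvement of an iterative wavelet-based denoising method. {\it IEEE Signal Process. Lett.} {\bf 10}, no. 8, 239--241 (2003).

\bibitem{Ro} B. A. Rogozin: An estimate for concentration functions. {\it Theory Probab. Appl.} {\bf 6}, 94--97 (1961).

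\bibitem{ST} D. Spielman, S.-H. Teng: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\it J. ACM} {\bf 51}, 385--463 (2004).

\end{thebibliography}
\end{document}
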